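\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathsf{sm}}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
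\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\BL}{{\mathsf{BL}}}
\newcommand{\TV}{{\mathsf{TV}}}

\begin{document}
\title[The $Q$-processes of a controlled diffusion]
{A characterization of the $Q$-processes\\ of a controlled diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We condition a nondegenerate diffusion with a relaxed drift control, which may
depend on the past, to stay in a smooth bounded domain for a long time.
If the exit rate is not the same for all controls, then every law that is
confined to the domain and is locally absolutely continuous with respect to the
diffusion is the $Q$-process of a control with the optimal exit rate.
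Every such law can also be obtained by altering any stationary policy on any
given set of times of infinite Lebesgue measure, and this fails for sets of
finite measure.
Under the same hypothesis we find, for each exit rate, all the triples formed by
a $Q$-process, a limiting time profile of the occupation measure, and a Yaglom
limit that a randomized control can produce.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A diffusion conditioned to stay in a bounded domain $D$ up to a large time $T$
can be observed at the start of $[0,T]$, over its whole length, or at its end.
The corresponding limits are the $Q$-process, the quasi-ergodic distribution,
and the Yaglom limit.
In the time-homogeneous case, all three are determined by the principal
Dirichlet eigenfunctions of the generator and its adjoint; see Pinsky
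\cite{Pinsky} for diffusions and \cite{BR,CV16,GNW} for general Markov processes.
Much of this theory extends to time-inhomogeneous Markov processes
\cite{CV18,DMV,Ocafrain}, whose $Q$-process is again a mixing Markov process
given by a Doob transform.

Arapostathis and Borkar \cite{AB} brought the $Q$-process into the problem of
minimizing the exit rate of a controlled diffusion.
They showed that the optimal rate $\lambda^*$ is the minimum of a quadratic cost
over a convex set of occupation measures, and that the minimizers come from the
$Q$-processes of the optimal stationary policies.
Other links between control and quasi-stationarity appear in \cite{BDNW,CC}.
The exit rate in \cite{AB} is minimized over all non-anticipative controls,
but the $Q$-process is constructed only for stationary ones.
We ask which $Q$-processes the other controls have.

Let $\lambda_*$ be the largest exit rate, and assume that $\lambda^*<\lambda_*$.
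The answer is that every law which is confined to $D$ and is locally absolutely
continuous with respect to the diffusion occurs.
The reason is that a controller who remembers the path can change its weight
under the conditioning, by steering briefly toward or away from the boundary at
much later times.
It suffices to alter an arbitrary stationary policy on an arbitrary set of times
of infinite measure, whereas a set of finite measure yields only laws equivalent
to the original $Q$-process (Theorem~\ref{T3.1}).
In particular, the survival probability can be kept within an arbitrarily slowly
growing factor of $\E^{-\lambda^*T}$ (Corollary~\ref{C3.1}).
A bounded factor is not possible in general (Corollary~\ref{C4.1}).

Our main result, Theorem~\ref{T5.1}, treats the three limits together, under the
same assumption, for possibly randomized controls with a given exit rate $\beta$.
The $Q$-process is subject only to the two conditions above.
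The occupation measure $\Lambda_s$ seen around time $sT$ must satisfy
\begin{equation*}
\int_s^1 I(\Lambda_r)\,\D r\,\le\,\beta(1-s)\qquad\forall\,s\in[0,1]\,,
\end{equation*}
where $I$ is the cost in the variational formula of \cite{AB}.
The Yaglom limit must be that of a stationary policy with exit rate $\beta$.
There are no other restrictions, and the three limits can be prescribed
independently of each other.

The closest work on conditioning under path-dependent controls concerns the
conditional control problem of Lions \cite{ALL}.
Carmona and Lacker \cite{CL} and Jettkant \cite{Jettkant} show that Markov
controls reproduce the law of the state at time $t$ given survival up to the
same time $t$.
Our result on the Yaglom limit is in this spirit, while the other two limits
show how much freedom remains at earlier times.
That memory helps in optimizing conditional expectations for finite Markov
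decision processes is known from \cite{BKKW}.
We also borrow several ideas.
The cost $I$ is a controlled form of the Donsker--Varadhan functional \cite{DV},
and Lemma~\ref{L5.1} follows the convexity method of Lanford \cite{Lanford}.
The construction in Section~\ref{S5} combines splitting \cite{Nummelin} with
tests and penalties resembling the review strategies of repeated games
\cite{Radner}.

Section~\ref{S2} contains the model and the known estimates that we use.
Section~\ref{S3} characterizes the $Q$-processes.
Section~\ref{S4} derives the restrictions on the other two limits, and
Section~\ref{S5} proves the main result.

\subsection{Notation}
Throughout, $D\subset\Rd$ is a bounded domain with $C^{2,1}$ boundary,
$\varrho(y)$ is the distance from $y$ to $\partial D$, and $\tau$ is the first
exit time from $D$.
The space $\Omega=C([0,\infty),\Rd)$ carries its natural filtration $\{\cF_t\}$.
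We write $\cP(\cdot)$ for the Borel probability measures on a space,
$\mu(f)$ for $\int f\,\D\mu$, and $\abs{J}$ for the Lebesgue measure of a set $J$.
The total variation norm is $\norm{\cdot}_\TV$, and $\norm{\cdot}_t$ is this
norm on $\cF_t$.
We let $\norm{\mu}_\BL$ be the supremum of $\mu(f)$ over the $1$-Lipschitz
functions with $\abs{f}\le1$.
Positive constants $c$ and $C$ may change from line to line, and $f\asymp g$
means $cg\le f\le Cg$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The controlled diffusion and its exit rates}\label{S2}

We use the model of \cite{AB}, started at a fixed point $x\in D$:
\begin{equation*}
\D X_t\,=\,m(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t\,,\qquad X_0=x\,.
\end{equation*}
The following hypotheses are in force throughout.
\begin{enumerate}
\item The $d\times d$ matrix $\sigma$ is Lipschitz, and
$a\df\sigma\sigma\transp$ is uniformly positive definite.
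\item The controls are relaxed: $U_t$ takes values in $\Act=\cP(\Act_0)$, with
$\Act_0$ compact metric, and $m(y,u)=\int m_0(y,\cdot)\,\D u$, where $m_0$ is
continuous, and Lipschitz in $y$ uniformly over $\Act_0$.
\end{enumerate}
Only the coefficients on $\overline D$ matter, so we take them bounded.
We set $\XX\df\overline D\times\Act$, a compact metric space, and
\begin{equation*}
\Lg f(y,u)\,\df\,\tfrac12\operatorname{Tr}\bigl(a(y)\nabla^2f(y)\bigr)
+\langle m(y,u),\nabla f(y)\rangle\,.
\end{equation*}

A control is \emph{admissible}, written $U\in\Uadm$, if it is progressively
measurable for a filtration $\{\cG_t\}$ to which $X$ is adapted and in which $W$
is a Brownian motion.
It may use auxiliary random variables, which we place in $\cG_0$.
It is a \emph{feedback} control if it is a progressively measurable functional
of $X$, \emph{Markov} if $U_t=v(t,X_t)$, and \emph{stationary} if $U_t=v(X_t)$.
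The last class is denoted by $\Usm$, and $m_v$ and $\Lg_v$ are the drift and the
generator of $v\in\Usm$.
Let $\Prob^0$ be the law of $X$ when $m=0$.
By Girsanov's theorem, each feedback functional determines a unique law, and the
law of $X$ under any $U\in\Uadm$ is equivalent to $\Prob^0$ on every $\cF_t$.
We write $\Prob^U$, or just $\Prob$, for the probability under $U$, with a
subscript if the initial condition is not $x$.
Define
\begin{equation*}
S(T)\,\df\,\Prob^U(\tau>T)\,,\qquad
\Uadm_\beta\,\df\,\Bigl\{U\in\Uadm\,\colon
\lim_{T\to\infty}\tfrac1T\log S(T)=-\beta\Bigr\}\,.
\end{equation*}

We rely on two sets of known results.

\smallskip\noindent
\emph{Eigenfunctions} (\cite{BNV,Lions,QS}, with the Schauder estimates and
Hopf's lemma).
For every Lipschitz $h\colon\XX\to\RR$ there are $\lambda^h\in\RR$ and
$\Psi^h\in C^2(\overline D)$ such that
\begin{equation}\label{E-eigen}
\max_{u\in\Act}\,\bigl[\Lg\Psi^h(y,u)-h(y,u)\Psi^h(y)\bigr]
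\,=\,-\lambda^h\Psi^h(y)\,,\qquad\Psi^h\asymp\varrho\,.
\end{equation}
For $h=0$ this pair is denoted by $(\lambda^*,\Psi^*)$.
There is also such a pair $(\lambda_*,\Psi_*)$ for $h=0$ with the minimum in
place of the maximum.
Each $v\in\Usm$ has a pair $(\lambda_v,\Psi_v)$ with
$\Lg_v\Psi_v=-\lambda_v\Psi_v$, $\Psi_v\asymp\varrho$, and
$\Psi_v\in W^{2,p}(D)$ for all $p<\infty$.
Moreover,
\begin{equation*}
0\,<\,\lambda^*\,=\,\min_{v\in\Usm}\lambda_v\,\le\,
\max_{v\in\Usm}\lambda_v\,=\,\lambda_*\,.
\end{equation*}
Since $\Act$ is convex and $\lambda_v$ is continuous in the drift
\cite[Proposition~5.1]{BNV}, every number in $[\lambda^*,\lambda_*]$ equals some
$\lambda_v$.

\smallskip\noindent
\emph{Heat kernels} (\cite{CKP,Riahi}).
Under a Markov control, the generator is a divergence form operator with
Lipschitz coefficients plus a bounded drift.
Hence, for $0<t\le2$, the transition density $p(s,y;s+t,z)$ of the killed process
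lies between two expressions of the form
\begin{equation*}
C\Bigl(1\wedge\frac{\varrho(y)}{\sqrt t}\Bigr)
\Bigl(1\wedge\frac{\varrho(z)}{\sqrt t}\Bigr)\,t^{-d/2}\,\E^{-c\abs{y-z}^2/t}\,,
\end{equation*}
with constants that do not depend on the control.
We need only the consequences
\begin{equation}\label{E-heat}
p(s,y;s+t,z)\,\asymp\,\varrho(y)\varrho(z)\quad(1\le t\le2)\,,\qquad
\Prob^v_y(\tau>t)\,\le\,C\,\frac{\varrho(y)}{\sqrt t}\quad(t\le1)\,.
\end{equation}

For $v\in\Usm$, let $P^v_t$ be the killed semigroup and $p^v_t$ its density.
The $Q$-process of $v$ has the law $\widetilde\Prob^v$ whose density with respect
to $\Prob^v$ on $\cF_t$ is
\begin{equation}\label{E-Z}
Z_t\,\df\,\E^{\lambda_vt}\,\frac{\Psi_v(X_t)}{\Psi_v(x)}\,\Ind_{\{t<\tau\}}\,.
\end{equation}
By \eqref{E-heat}, its transition density at time $1$ is comparable to
$\varrho(z)^2$, so Doeblin's condition holds.
Write its invariant law, which has full support, as
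$\tilde\mu_v=\Psi_v\alpha_v/\alpha_v(\Psi_v)$ with $\alpha_v\in\cP(D)$.
Uniform ergodicity, applied to the bounded function $P^v_1g/\Psi_v$, gives
\begin{equation}\label{E-mix}
\Bigl|\E^{\lambda_vt}P^v_tg-\frac{\alpha_v(g)}{\alpha_v(\Psi_v)}\,\Psi_v\Bigr|
\,\le\,C\E^{-ct}\norm{g}_\infty\Psi_v\,,\qquad t\ge1\,.
\end{equation}
In particular, $P^v_t1\le C\E^{-\lambda_vt}$ for all $t\ge0$, and
\begin{equation}\label{E-yag}
\sup_{\nu\in\cP(D)}\,
\norm{\Prob^v_\nu(X_t\in\cdot\mid\tau>t)-\alpha_v}_\TV\,\le\,C\E^{-ct}\,.
\end{equation}

The next lemma covers arbitrary controls.

\begin{lemma}\label{L2.1}
The following hold uniformly in $U\in\Uadm$, $0\le t\le T$, and $A\in\cG_t$.
\begin{enumerate}
\item[\rm(a)] If $T\ge t+1$, or if $A$ is the whole space, then
$\Prob(A,\,\tau>T)\asymp\Exp[\varrho(X_T);\,A,\,\tau>T]$.
\item[\rm(b)] $\Prob(A,\,\tau>T)\le C\E^{-\lambda^*(T-t)}\,\Prob(A,\,\tau>t)$,
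and $S(T)\ge c\,\E^{-\lambda_*(T-t)}S(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By It\^o's formula, $\E^{\lambda^*t}\Psi^*(X_t)\Ind_{\{t<\tau\}}$ is a
supermartingale and $\E^{\lambda_*t}\Psi_*(X_t)\Ind_{\{t<\tau\}}$ is a
submartingale.
Since $\nabla\Psi^*\ne0$ on $\partial D$, we have
\begin{equation*}
\Lg\bigl(1-\E^{-\Psi^*}\bigr)\,\le\,
-\E^{-\Psi^*}\bigl(\lambda^*\Psi^*+\tfrac12\abs{\sigma\transp\nabla\Psi^*}^2\bigr)
\,\le\,-c\quad\text{on }\XX\,.
\end{equation*}
Thus $\Exp[\tau-s\mid\cG_s]\le C\varrho(X_s)$ on $\{\tau>s\}$.
For $T\ge t+1$, Markov's inequality and the submartingale give
\begin{equation*}
\Prob(A,\,\tau>T)\,\le\,C\,\Exp[\varrho(X_{T-1});\,A,\,\tau>T-1]
\,\le\,C\,\Exp[\varrho(X_T);\,A,\,\tau>T]\,.
\end{equation*}
For $T\le1$, the submartingale gives
$\Exp[\varrho(X_T);\,\tau>T]\ge c\varrho(x)$.
As $\varrho$ is bounded, this proves (a).
Part (b) follows from (a), the supermartingale, and the submartingale.
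\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The \texorpdfstring{$Q$}{Q}-processes}\label{S3}

\begin{definition}
A law $Q\in\cP(\Omega)$ is the \emph{$Q$-process of $U\in\Uadm$} if
\begin{equation*}
\lim_{T\to\infty}\,\norm{\Prob^U(X\in\cdot\mid\tau>T)-Q}_t\,=\,0
\qquad\forall\,t\ge0\,.
\end{equation*}
We let $\cQ$ be the set of $Q\in\cP(\Omega)$ such that $Q(\tau=\infty)=1$ and
$Q\ll\Prob^0$ on every $\cF_t$.
\end{definition}

Every $Q$-process lies in $\cQ$, because for $T\ge t$ the conditioned law
charges neither $\{\tau\le t\}$ nor the $\Prob^0$-null sets in $\cF_t$.
The class $\cQ$ does not depend on $m$.
It contains, for example, the law of the diffusion conditioned to stay forever
in any small ball around $x$.

We fix $v\in\Usm$ in this section, and write $\lambda=\lambda_v$ and $\Psi=\Psi_v$.
By the It\^o--Krylov formula, with $Z$ as in \eqref{E-Z}, the process
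\begin{equation}\label{E-Zmart}
Z_t-\frac1{\Psi(x)}\int_0^{t\wedge\tau}\E^{\lambda s}
\bigl\langle m(X_s,U_s)-m_v(X_s),\nabla\Psi(X_s)\bigr\rangle\,\D s
\end{equation}
is a martingale under any $U\in\Uadm$.
We first show that conditioning on survival can be replaced by weighting with
$Z$, if $U$ rarely departs from $v$.
Let
\begin{equation*}
R_T(A)\,\df\,\frac{\Exp^U[Z_T;A]}{\Exp^U[Z_T]}\,,\qquad A\in\cF_T\,.
\end{equation*}

\begin{lemma}\label{L3.1}
Suppose that $\abs{\{s\in[T,T+1]\colon U_s\ne v(X_s)\}}$ is bounded by a
deterministic quantity which tends to $0$ as $T\to\infty$.
Then $\norm{\Prob^U(X\in\cdot\mid\tau>T)-R_T}_t\to0$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Fix $M\ge1$, and let $T\ge t+M+1$.
For $A\in\cF_t$ with $\Prob(A,\,\tau>t)>0$, let $\nu$ be the law of $X_{T-M}$
given $A\cap\{\tau>T-M\}$.
Lemma~\ref{L2.1}\,(a) gives $\nu(\varrho)\ge c$, and so
$\Prob^v_\nu(\tau>M)\ge c\,\E^{-\lambda M}$.
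Given the same event, the law of the path on $[T-M,T]$ differs from
$\Prob^v_\nu$ by $o(1)$ in total variation as $T\to\infty$, uniformly in $A$.
This follows from Girsanov's theorem and Pinsker's inequality.
By \eqref{E-yag}, the law of $X_T$ given $A\cap\{\tau>T\}$ is therefore within
$C\E^{-cM}+o(1)$ of $\alpha_v$.
Since $M$ is arbitrary,
\begin{equation*}
\Exp[Z_T;A]\,=\,\frac{\E^{\lambda T}}{\Psi(x)}\,
\bigl(\alpha_v(\Psi)+o(1)\bigr)\,\Prob(A,\,\tau>T)
\end{equation*}
uniformly in $A\in\cF_t$.
We divide by the same relation for $A=\Omega$.
\end{proof}

For a Borel set $J\subset[0,\infty)$, let $\Uadm(v,J)$ be the class of feedback
controls with $U_t=v(X_t)$ for all $t\notin J$.

\begin{theorem}\label{T3.1}
Let $v\in\Usm$, and let $J\subset[0,\infty)$ be a Borel set.
\begin{enumerate}
\item[\rm(a)] If $\abs{J}<\infty$, then every $U\in\Uadm(v,J)$ has a
$Q$-process, and it is equivalent to $\widetilde\Prob^v$ on $\cF_\infty$.
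\item[\rm(b)] If $\abs{J}=\infty$ and $\lambda^*<\lambda_*$, then the set of
$Q$-processes of controls in $\Uadm(v,J)$ is equal to $\cQ$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $b_t=\sigma^{-1}(X_t)\bigl(m(X_t,U_t)-m_v(X_t)\bigr)$, which is bounded
and vanishes off $J$.
Let $M_T$ be the density of $\Prob^U$ with respect to $\Prob^v$ on $\cF_T$.
Then $R_T$ is proportional to $M_T\widetilde\Prob^v$, and
\begin{equation}\label{PT3.1A}
\log M_T\,=\,\int_0^T\langle b_t,\D\widetilde W_t\rangle
-\frac12\int_0^T\abs{b_t}^2\,\D t
+\int_0^T\frac{\langle\sigma(X_t)b_t,\nabla\Psi(X_t)\rangle}{\Psi(X_t)}\,\D t\,,
\end{equation}
where $\widetilde W$ is a Brownian motion under $\widetilde\Prob^v$.
By \eqref{E-heat} and \eqref{E-mix},
\begin{equation*}
\widetilde\Exp^v_y\Bigl[\frac1{\Psi(X_t)}\Bigr]
\,=\,\frac{\E^{\lambda t}\,\Prob^v_y(\tau>t)}{\Psi(y)}
\,\le\,C\bigl(1+t^{-1/2}\bigr)\,.
\end{equation*}
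The integral of the right-hand side over a set of measure $\epsilon$ is at most
$C(\epsilon+2\sqrt\epsilon)$.
Given $q>0$, cut $J$ into finitely many consecutive pieces $J'$ of small enough
measure.
Khas'minskii's lemma \cite{Khas} bounds the expectation of
$\exp\bigl(q\int_{J'}\D t/\Psi(X_t)\bigr)$ by $2$, for every starting time and
point.
By the Markov property, $\int_J\D t/\Psi(X_t)$ has exponential moments of all
orders under $\widetilde\Prob^v$.
Also, the martingale in \eqref{PT3.1A} has bounded quadratic variation.
Hence $M_T$ is bounded in $L^2(\widetilde\Prob^v)$ and converges a.s.\ to a
positive limit $M_\infty$.
By Lemma~\ref{L3.1}, the normalization of $M_\infty\widetilde\Prob^v$ is the
$Q$-process of $U$.

\smallskip
(b) Let $Q\in\cQ$.
We construct a control which switches between $v$ and one other stationary
policy $\hat v$.

\emph{Step 1: the second policy.}
Let $\hat v(y)$ be a measurable maximizer of
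$u\mapsto\langle m(y,u),\nabla\Psi(y)\rangle$ if $\lambda>\lambda^*$, and a
measurable minimizer if $\lambda=\lambda^*$.
The bounded function $r\df\langle m_{\hat v}-m_v,\nabla\Psi\rangle$ does not
change sign.
Suppose that $r=0$ a.e.
By \eqref{E-Zmart}, $Z$ is then a supermartingale under all controls in the
first case, which gives $\lambda^*\ge\lambda$.
In the second case it is a submartingale, which gives
$\lambda_*\le\lambda=\lambda^*$.
Both are impossible, so $\int_D\abs{r}\varrho\,\D z>0$.

\emph{Step 2: a single pulse.}
For one of the choices $s_j=2j$ or $s_j=2j+1$, $j\ge1$, the sets
$J_j\df J\cap[s_j+1,s_{j+1})$ satisfy $\sum_j\abs{J_j}=\infty$.
Fix that choice, and numbers $\theta_j\in[0,\abs{J_j}]$ with $\theta_j\to0$ and
$\sum_j\theta_j=\infty$.
A \emph{pulse of size} $\theta\in[0,\theta_j]$ in the window $[s_j,s_{j+1})$
uses $\hat v$ on
\begin{equation*}
J_j(\theta)\,\df\,\bigl\{t\in J_j\,\colon\abs{J_j\cap[0,t]}<\theta\bigr\}\,,
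\end{equation*}
which has measure $\theta$, and uses $v$ on the rest of the window.
We allow the size to be $\cF_{s_j}$-measurable.
Let $p$ be the killed transition density of the pulse of size $\theta_j$.
Up to any time in $J_j(\theta)$, that pulse agrees with the one of size $\theta$.
So \eqref{E-Zmart} gives
$\Exp[Z_{s_{j+1}}\mid\cF_{s_j}]=k_j(X_{s_j},\theta)\,Z_{s_j}$, with
\begin{equation*}
k_j(y,\theta)\,\df\,1+\frac1{\Psi(y)}\int_{J_j(\theta)}\E^{\lambda(t-s_j)}
\int_Dp(s_j,y;t,z)\,r(z)\,\D z\,\D t\,.
\end{equation*}
Here $t-s_j\in[1,2]$.
By \eqref{E-heat} and Step 1, $k_j$ is continuous and strictly monotone in
$\theta$, and $c_0\theta\le\abs{k_j-1}\le C\theta$ with $c_0>0$ and $C$
independent of $j$ and $y$.
The same computation shows that
\begin{equation}\label{PT3.1B}
\bigl|\Exp[Z_T\mid\cF_{s_j}]-Z_{s_j}\bigr|\,\le\,C\theta_jZ_{s_j}\,,
\qquad T\in[s_j,s_{j+1}]\,.
\end{equation}

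Now let $\phi>0$ be $\cF_{s_j}$-measurable, with
$\sup\phi\le(1+c_0\theta_j)\inf\phi$.
On $\{\tau>s_j\}$ we can solve $k_j(X_{s_j},\theta)=\phi/\inf\phi$ if $r\ge0$,
and $k_j(X_{s_j},\theta)=\phi/\sup\phi$ if $r\le0$.
The solution $\theta\in[0,\theta_j]$ is unique and $\cF_{s_j}$-measurable.
We set $\theta=0$ on $\{\tau\le s_j\}$.
With this pulse,
\begin{equation}\label{PT3.1C}
R_{s_{j+1}}\,=\,\frac{\phi\,R_{s_j}}{R_{s_j}(\phi)}\quad\text{on }\cF_{s_j}\,.
\end{equation}

\emph{Step 3: the sequence of pulses.}
Use $v$ before $s_1$.
We group the windows into consecutive stages $n=1,2,\dots$, each of which has
finitely many windows, and at least one.
Suppose that stage $n$ starts at $s_i$, so that $s_i\ge n$, and let $R$ be the
restriction of $R_{s_i}$ to $\cF_n$.
Since $\Exp[Z_{s_i}\mid\cF_n]>0$ on $\{\tau>n\}$, the measure $R$ is equivalent
to $\Prob^0(\,\cdot\cap\{\tau>n\})$, and so $Q\ll R$ on $\cF_n$.
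Truncating the density, we find an $\cF_n$-measurable $f$, bounded and bounded
away from zero, such that
\begin{equation*}
R(f)\,=\,1\,,\qquad\norm{fR-Q}_n\,\le\,1/n\,.
\end{equation*}
Let $f_\xi\df1-\xi+\xi f$ for $\xi\in[0,1]$.
Then $\abs{f_{\xi'}/f_\xi-1}\le C_f\abs{\xi'-\xi}$ for some constant $C_f$.
Set $\xi_i=0$ and $\xi_{j+1}=\min\{1,\xi_j+c_f\theta_j\}$.
If $c_f>0$ is small enough, Step 2 applies in window $j$ with
$\phi=f_{\xi_{j+1}}/f_{\xi_j}$.
By \eqref{PT3.1C} and induction, $R_{s_j}=f_{\xi_j}R$ on $\cF_n$.
As $\sum\theta_j=\infty$, we reach $\xi_j=1$ after finitely many windows, and
the stage ends there.

This defines $U\in\Uadm(v,J)$.
During stage $n\ge2$, the restriction of $R_{s_j}$ to $\cF_{n-1}$ is a convex
combination of $R$ and $fR$, both of which are within $1/(n-1)$ of $Q$ there.
Together with \eqref{PT3.1B}, this shows that $\norm{R_T-Q}_t\to0$ for every $t$.
Since $\theta_j\to0$, Lemma~\ref{L3.1} shows that $Q$ is the $Q$-process of $U$.
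\end{proof}

By Lemma~\ref{L2.1}\,(b), every control has $S(T)\le C\E^{-\lambda^*T}$.
Prescribing the $Q$-process costs almost nothing compared with this bound.

\begin{corollary}\label{C3.1}
Assume that $\lambda^*<\lambda_*$, and let $g$ be a positive function increasing
to infinity.
Then every $Q\in\cQ$ is the $Q$-process of a feedback control
$U\in\Uadm_{\lambda^*}$ such that
\begin{equation*}
\Prob^U(\tau>T)\,\ge\,\frac{\E^{-\lambda^*T}}{g(T)}
\qquad\text{for all large }T\,.
\end{equation*}
\end{corollary}

\begin{proof}
Take $v$ with $\lambda_v=\lambda^*$.
For $U\in\Uadm(v,J)$, \eqref{E-Zmart} and Lemma~\ref{L2.1}\,(a) give
$\frac{\D}{\D t}\Exp[Z_t]\ge-C\Ind_J(t)\,\Exp[Z_t]$ a.e.
Thus $S(T)\ge c\exp\bigl(-\lambda^*T-C\abs{J\cap[0,T]}\bigr)$, with constants
that do not depend on $J$.
Apply Theorem~\ref{T3.1}\,(b) to a set for which $\abs{J\cap[0,T]}$ tends to
infinity and is $o\bigl(T\wedge\log g(T)\bigr)$.
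\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Yaglom limit and the occupation measures}\label{S4}

\subsection{The Yaglom limit}
At the end of the conditioning interval, memory produces no new limits.

\begin{theorem}\label{T4.1}
Let $U\in\Uadm_\beta$, and suppose that $\Prob^U(X_T\in\cdot\mid\tau>T)$
converges weakly to $\alpha\in\cP(\overline D)$.
Then $\alpha=\alpha_v$ for some $v\in\Usm$ with $\lambda_v=\beta$.
\end{theorem}

\begin{proof}
Let $A(t)\df\Exp[\Psi^*(X_t);\,\tau>t]$, and define measures on $\XX$ by
\begin{equation*}
\gamma_t(g)\,\df\,\frac{\Exp[g(X_t,U_t);\,\tau>t]}{A(t)}\,.
\end{equation*}
We have $A\asymp S$ by Lemma~\ref{L2.1}\,(a).
So the $\gamma_t$ have bounded mass, $\alpha(\Psi^*)>0$, and their first
marginals converge to $\alpha/\alpha(\Psi^*)$.
The function $k(t)\df-A'(t)/A(t)=-\gamma_t(\Lg\Psi^*)$ is bounded, and its time
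averages converge to $\beta$.
If $f\in C^2(\overline D)$ vanishes on $\partial D$, then It\^o's formula gives
\begin{equation*}
\frac{\D}{\D t}\gamma_t(f)\,=\,\gamma_t(\Lg f)+k(t)\gamma_t(f)
\quad\text{for a.e.\ }t\,.
\end{equation*}
Average this over $[0,T]$, and let $T\to\infty$ along a sequence on which
$\frac1T\int_0^T\gamma_t\,\D t$ converges.
The limit has the form $\alpha(\D y)\,q(\D u\mid y)/\alpha(\Psi^*)$.
With $v(y)\in\Act$ the barycenter of $q(\cdot\mid y)$, we obtain
\begin{equation}\label{PT4.1A}
\alpha(\Lg_vf+\beta f)\,=\,0\,.
\end{equation}

For continuous $g\ge0$, Krylov's estimate \cite[Section~2.2]{Krylov} states that
$\Exp\bigl[\int_t^\tau g(X_s)\,\D s\mid\cG_t\bigr]\le C\norm{g}_{L^d(D)}$ on
$\{\tau>t\}$.
Since $S(t)\le CS(t+1)$, it follows that
\begin{equation*}
\alpha(g)\,=\,\lim_{t\to\infty}\int_t^{t+1}\Exp[g(X_s)\mid\tau>s]\,\D s
\,\le\,C\norm{g}_{L^d(D)}\,.
\end{equation*}
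Thus $\alpha$ has a density in the dual of $L^d(D)$, and \eqref{PT4.1A} extends
by density to $f\in W^{2,p}(D)\cap W^{1,p}_0(D)$, $p>d$.
The choice $f=\Psi_v$ gives $\beta=\lambda_v$.

Finally, let $g$ be bounded with $\alpha_v(g)=0$.
By \eqref{E-mix}, $f\df\int_0^\infty\E^{\lambda_vt}P^v_tg\,\D t$ is bounded, and
Fubini's theorem gives $f=\int_0^\infty P^v_t(g+\lambda_vf)\,\D t$.
Hence $f\in W^{2,p}(D)\cap W^{1,p}_0(D)$ and $\Lg_vf+\lambda_vf=-g$.
By \eqref{PT4.1A}, $\alpha(g)=0$.
This shows that $\alpha=\alpha_v$.
\end{proof}

\subsection{The occupation measures}
Let $\cM$ be the set of $\pi\in\cP(D\times\Act\times\Rd)$ such that
$\int\abs{w}^2\,\D\pi<\infty$ and
\begin{equation*}
\int\bigl(\Lg f(y,u)+\langle a(y)w,\nabla f(y)\rangle\bigr)\,
\pi(\D y,\D u,\D w)\,=\,0\qquad\forall\,f\in C^2(\overline D)\,.
\end{equation*}
For $\eta\in\cP(\XX)$, with $\inf\varnothing=\infty$, define
\begin{equation}\label{E-I}
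I(\eta)\,\df\,\inf\,\Bigl\{\frac12\int\abs{\sigma\transp(y)w}^2\,\D\pi\,\colon
\pi\in\cM\text{ has $(y,u)$-marginal }\eta\Bigr\}\,.
\end{equation}
By \cite[Theorem~4.1]{AB}, the minimum of the integral cost in \eqref{E-I} over
all of $\cM$ is $\lambda^*$, and the $y$-marginal of any minimizer is
$\tilde\mu_v$ for some $v\in\Usm$ with $\lambda_v=\lambda^*$.
We need the dual form of $I$.
Let
\begin{equation*}
\cH f\,\df\,\E^{-f}\Lg\E^f\,=\,\Lg f+\tfrac12\abs{\sigma\transp\nabla f}^2\,.
\end{equation*}

\begin{lemma}\label{L4.1}
We have $I(\eta)=\sup\,\{-\eta(\cH f)\colon f\in C^2(\overline D)\}$.
In particular, $I$ is convex and lower semicontinuous.
If $I(\eta)<\infty$, then the infimum in \eqref{E-I} is attained, and
\begin{equation}\label{EL4.1A}
I(\eta)+\eta(h)\,\ge\,\lambda^h\qquad\text{for all Lipschitz }h\colon\XX\to\RR\,.
\end{equation}
\end{lemma}

\begin{proof}
Call the supremum $\hat I$.
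If $\pi\in\cM$ has marginal $\eta$, then
\begin{equation*}
-\eta(\cH f)\,=\,\int\bigl(\langle aw,\nabla f\rangle
-\tfrac12\abs{\sigma\transp\nabla f}^2\bigr)\,\D\pi
\,\le\,\frac12\int\abs{\sigma\transp w}^2\,\D\pi\,,
\end{equation*}
so $\hat I\le I(\eta)$.
Suppose that $\hat I<\infty$.
The choice $f=\frac12\log(\Psi^*+\epsilon)$ and the inequality $\Lg\Psi^*\le0$ give
\begin{equation*}
\int_\XX\frac{\abs{\sigma\transp\nabla\Psi^*}^2}{(\Psi^*+\epsilon)^2}\,\D\eta
\,\le\,8\hat I\qquad\forall\,\epsilon>0\,.
\end{equation*}
Hence $\eta(\partial D\times\Act)=0$.
Optimizing over the scalar multiples of a given $f$, we get
$\abs{\eta(\Lg f)}^2\le2\hat I\,\eta\bigl(\abs{\sigma\transp\nabla f}^2\bigr)$.
The Riesz theorem then provides a vector field $w$ with
$\eta\bigl(\abs{\sigma\transp w}^2\bigr)\le2\hat I$ and
$\eta\bigl(\Lg f+\langle aw,\nabla f\rangle\bigr)=0$ for all $f$.
The lift of $\eta$ to the graph of $w$ lies in $\cM$, so $I(\eta)=\hat I$ and
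the infimum is attained.
Lastly, by \eqref{E-eigen}, $f=\log(\Psi^h+\epsilon)$ satisfies
$-\cH f\ge(\lambda^h-h)\Psi^h/(\Psi^h+\epsilon)$.
Integrating and letting $\epsilon\searrow0$, we obtain \eqref{EL4.1A}.
\end{proof}

A \emph{profile} is a measurable map $\Lambda\colon[0,1]\to\cP(\XX)$, modulo
null sets.
We equip the set $\cY$ of profiles with the metric
\begin{equation*}
\mathsf d(\Lambda,\Lambda')\,\df\,\sup_{s\in[0,1]}\,
\Bigl\lVert\int_0^s(\Lambda_r-\Lambda'_r)\,\D r\Bigr\rVert_\BL\,.
\end{equation*}
This metrizes the weak convergence of the measures $\D r\,\Lambda_r$ on
$[0,1]\times\XX$, so $\cY$ is compact.
On $\{\tau>T\}$, the \emph{empirical profile} is
$\Lambda^T_s\df\delta_{(X_{sT},U_{sT})}$, and
$\eta^T\df\int_0^1\Lambda^T_s\,\D s$ is the occupation measure.
Let
\begin{equation*}
\cK_\beta\,\df\,\Bigl\{\Lambda\in\cY\,\colon
\int_s^1I(\Lambda_r)\,\D r\le\beta(1-s)\quad\forall\,s\in[0,1]\Bigr\}\,.
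\end{equation*}

\begin{theorem}\label{T4.2}
The set $\cK_\beta$ is compact.
For every $U\in\Uadm_\beta$ and every open $O\supset\cK_\beta$,
\begin{equation*}
\limsup_{T\to\infty}\,\frac1T\log\Prob^U\bigl(\Lambda^T\notin O\mid\tau>T\bigr)
\,<\,0\,.
\end{equation*}
\end{theorem}

\begin{proof}
For $s=s_0<\dots<s_k=1$ and $f_1,\dots,f_k\in C^2(\overline D)$, consider the
continuous functional
\begin{equation*}
F(\Lambda)\,\df\,-\sum_{i=1}^k\int_{s_{i-1}}^{s_i}\Lambda_r(\cH f_i)\,\D r\,.
\end{equation*}
For fixed $s$, the supremum of these functionals is $\int_s^1I(\Lambda_r)\,\D r$.
Indeed, this is an upper bound by Lemma~\ref{L4.1}.
Conversely, maximizing over the $f_i$ gives $\int_s^1I(\bar\Lambda_r)\,\D r$,
where $\bar\Lambda$ is obtained by averaging $\Lambda$ over each interval of the
partition.
Along dyadic partitions, $\bar\Lambda_r\to\Lambda_r$ for a.e.\ $r$, and the claim
follows by lower semicontinuity and Fatou's lemma.
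In particular, $\cK_\beta$ is closed.

The process
$\exp\bigl(f(X_{t\wedge\tau})-\int_0^{t\wedge\tau}\cH f(X_r,U_r)\,\D r\bigr)$ is
a martingale for $f\in C^2(\overline D)$.
Conditioning successively at the times $s_{k-1}T,\dots,s_0T$, we obtain
\begin{equation*}
\Exp\bigl[\E^{TF(\Lambda^T)};\,\tau>T\bigr]\,\le\,
\E^{2\sum_i\norm{f_i}_\infty}\,S(sT)\,.
\end{equation*}
Since $S(sT)/S(T)=\E^{\beta(1-s)T+o(T)}$, it follows that
\begin{equation*}
\Prob\bigl(F(\Lambda^T)>\beta(1-s)+\epsilon\mid\tau>T\bigr)
\,\le\,\E^{-\epsilon T+o(T)}\,.
\end{equation*}
The compact set $\cY\setminus O$ is covered by finitely many open sets of the
form $\{F>\beta(1-s)+\epsilon\}$ with $\epsilon>0$.
This proves the theorem.
\end{proof}

We can now show that $g$ cannot be bounded in Corollary~\ref{C3.1}.

\begin{corollary}\label{C4.1}
Suppose that $U\in\Uadm$ has a $Q$-process $Q$, and that
$\limsup_{T\to\infty}\E^{\lambda^*T}S(T)>0$.
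Then $Q$-a.s., every limit point of $\frac1t\int_0^t\delta_{X_s}\,\D s$ as
$t\to\infty$ equals $\tilde\mu_v$ for some $v\in\Usm$ with $\lambda_v=\lambda^*$.
\end{corollary}

\begin{proof}
The hypothesis and Lemma~\ref{L2.1}\,(b) give $S(t)\asymp\E^{-\lambda^*t}$ for
all $t$.
So $U\in\Uadm_{\lambda^*}$, and by the same lemma,
\begin{equation*}
Q(A)\,=\,\lim_{T\to\infty}\frac{\Prob(A,\,\tau>T)}{S(T)}
\,\le\,C\,\Prob(A\mid\tau>t)\,,\qquad A\in\cF_t\,.
\end{equation*}
Let $\mathcal N$ be the compact set of $y$-marginals of the measures $\eta$ with
$I(\eta)\le\lambda^*$.
By Lemma~\ref{L4.1} and \cite[Theorem~4.1]{AB}, its elements have the stated form.
By Jensen's inequality, $I\bigl(\int_0^1\Lambda_r\,\D r\bigr)\le\lambda^*$ for
$\Lambda\in\cK_{\lambda^*}$.
Thus, by Theorem~\ref{T4.2}, the $Q$-probability that
$\frac1n\int_0^n\delta_{X_s}\,\D s$ lies outside a given neighborhood of
$\mathcal N$ decays exponentially in $n$.
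The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}\label{R4.1}
Since $\tilde\mu_v$ has full support, Corollary~\ref{C4.1} excludes the laws in
$\cQ$ that are confined to a compact subset of $D$.
If $\lambda^*=\lambda_*$, then every control has $S(T)\asymp\E^{-\lambda^*T}$ by
Lemma~\ref{L2.1}\,(b).
Hence all laws in $\cQ$ are $Q$-processes if and only if $\lambda^*<\lambda_*$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Joint characterization}\label{S5}

We now show that the restrictions found so far are the only ones.
We first realize one occupation measure, then an initial law and a profile over
a finite horizon, and finally combine all horizons in a single control.
Fix a closed ball $B\subset D$.

\begin{lemma}\label{L5.1}
Let $I(\eta)\le b<\infty$ and $\epsilon>0$.
For all large $\ell$, there is a feedback control $V$ such that
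\begin{equation}\label{EL5.1A}
\inf_{y\in B}\,\Prob^V_y\bigl(\tau>\ell,\ X_\ell\in B,\
\norm{\eta^\ell-\eta}_\BL\le\epsilon\bigr)\,\ge\,\E^{-(b+\epsilon)\ell}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cS$ be the set of $(\eta,b)\in\cP(\XX)\times\RR$ for which the conclusion
holds for every $\epsilon>0$.
It is closed, lies in $\{b\ge0\}$, and is stable under increasing $b$.
It is convex, since we can concatenate controls over intervals of lengths
$\xi\ell$ and $(1-\xi)\ell$.

We claim that for every Lipschitz $h$, the set $\cS$ contains a pair with
$b+\eta(h)=\lambda^h$.
Let $v$ be a measurable maximizer in \eqref{E-eigen}.
The $\Prob^v_y$-martingales
\begin{equation*}
M_t\,\df\,\exp\bigl(t\lambda^h-t\,\eta^t(h)\bigr)\,
\frac{\Psi^h(X_t)}{\Psi^h(y)}\,\Ind_{\{t<\tau\}}
\end{equation*}
define a Markov family $\widehat\Prob_y$ on $D$.
By \eqref{E-heat}, its transition density at time $1$ is comparable to
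$\varrho(z)^2$.
So it is uniformly ergodic, with an invariant law $\hat\mu$, and
$\widehat\Prob_y(X_\ell\in B)\ge c$ for $\ell\ge1$.
Hence $\eta^\ell$ converges to $\eta\df\hat\mu(\D z)\,\delta_{v(z)}(\D u)$ in
$\widehat\Prob_y$-probability, uniformly in $y$.
For this $\eta$ and large $\ell$, the event in \eqref{EL5.1A} has
$\widehat\Prob_y$-probability at least $c/2$.
On this event, for $y\in B$, we have
$M_\ell\le C\exp\bigl(\ell(\lambda^h-\eta(h)+C_h\epsilon)\bigr)$.
Its $\Prob^v_y$-probability is therefore at least
$c\exp\bigl(-\ell(\lambda^h-\eta(h)+C_h\epsilon)\bigr)$.
As $\epsilon$ is arbitrary, $(\eta,\lambda^h-\eta(h))\in\cS$, which proves the
claim.

Suppose that $I(\eta_0)<\infty$ and $(\eta_0,I(\eta_0))\notin\cS$.
By the separation theorem, there are $h\in C(\XX)$ and $\xi\ge0$ with
\begin{equation*}
\eta_0(h)+\xi I(\eta_0)\,<\,\inf_{(\eta,b)\in\cS}\,\bigl(\eta(h)+\xi b\bigr)\,.
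\end{equation*}
This persists if $\xi$ is slightly increased, because $b\ge0$ on $\cS$, and also
if $h$ is slightly perturbed.
So we may take $\xi=1$ and $h$ Lipschitz.
By the claim, the right-hand side is at most $\lambda^h$, which contradicts
\eqref{EL4.1A}.
\end{proof}

\begin{definition}
Fix $\beta\in[\lambda^*,\lambda_*]$, $Q\in\cQ$, and $\Pi\in\cP(\cK_\beta)$.
An \emph{$\epsilon$-trial of length $T$} consists of an admissible control on
$[0,T]$, a $\cG_0$-measurable random profile $\Gamma$, a stopping time
$\zeta\le T$ with at most $T$ possible values, and an event $G\in\cG_T$
contained in $\{\zeta=T<\tau\}$, with the following properties.
\begin{enumerate}
\item[(T1)] $\Prob(\zeta\ge t)\le\E^{-\beta t+\epsilon T}$ for $t\in[0,T]$, and
$\Prob(G)\ge\E^{-\beta T-\epsilon T}$.
\item[(T2)] Given $G$, the point $X_T$ is uniformly distributed on $B$, and is
independent of the pair $\bigl(\Gamma,(X_t)_{t\le1/\epsilon}\bigr)$.
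\item[(T3)] $\norm{\Prob(X\in\cdot\mid G)-Q}_{1/\epsilon}\le\epsilon$, the law
of $\Gamma$ given $G$ is within Prokhorov distance $\epsilon$ of $\Pi$, and
$\mathsf d(\Lambda^T,\Gamma)\le\epsilon$ on $G$.
\end{enumerate}
The trial \emph{ends} at $\zeta$.
It \emph{succeeds} on $G$ and \emph{fails} otherwise.
\end{definition}

\begin{lemma}\label{L5.2}
For every $\epsilon>0$, there are $\epsilon$-trials of all sufficiently large
lengths.
\end{lemma}

\begin{proof}
Let $t_0=1/\epsilon$ and $\epsilon'=\epsilon/3$, and fix an integer
$k\ge(\beta+2)/\epsilon'$ and any $v\in\Usm$.
Draw $\Gamma$ from a finitely supported law on $\cK_\beta$ within Prokhorov
distance $\epsilon$ of $\Pi$.
Let $\eta_i$ be the average of $\Gamma$ over $[\frac{i-1}k,\frac ik]$, and set
\begin{equation*}
b_i\,\df\,I(\eta_i)\quad(2\le i\le k)\,,\qquad
b_1\,\df\,k\beta-\sum_{i\ge2}b_i\,.
\end{equation*}
Jensen's inequality gives $\sum_{i>j}I(\eta_i)\le\beta(k-j)$ for $0\le j\le k$.
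Therefore $b_1\ge I(\eta_1)$, and
\begin{equation}\label{PL5.2A}
\sum_{i\le j}b_i\,\ge\,\beta j\quad\text{for }j\le k\,,
\quad\text{with equality for }j=k\,.
\end{equation}
By truncation, choose a bounded $\cF_{t_0}$-measurable probability density $f$
with $\norm{f\Prob^v-Q}_{t_0}\le\epsilon$, which vanishes unless $\tau>t_0$ and
$X_{t_0}$ lies in a fixed compact subset of $D$.

The trial has $k+2$ tests, decided by independent uniform random variables.
\begin{enumerate}
\item Use $v$ on $[0,t_0+1]$, and pass at time $t_0+1$ with probability
\begin{equation*}
c_1\,f\,\Ind_{\{\tau>t_0+1\}}\,\Ind_B(X_{t_0+1})\big/p^v_1(X_{t_0},X_{t_0+1})\,.
\end{equation*}
\item Divide $[t_0+1,T-1]$ into $k$ blocks of equal length $\ell$.
On block $i$, use the control of Lemma~\ref{L5.1} for $(\eta_i,b_i,\epsilon')$.
Fail at the end of the block unless the event in \eqref{EL5.1A} occurs on it.
If it occurs, pass with probability $\E^{-(b_i+\epsilon')\ell}/q$, where $q$ is
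the probability of this event from the initial point of the block.
\item Use $v$ on $[T-1,T]$, and pass at time $T$ with probability
$c_2\Ind_{\{\tau>T\}}\Ind_B(X_T)/p^v_1(X_{T-1},X_T)$.
\end{enumerate}
By \eqref{E-heat}, we can choose $c_1,c_2>0$, independent of $T$, so that these
probabilities are at most $1$.
Let $G$ be the event that all tests are passed.
Let $\zeta$ be the time of the first failure, and $\zeta=T$ on $G$.

Condition on $\Gamma$, on the path up to time $t_0$, the start of block $i$, or
time $T-1$, respectively, and on having passed the earlier tests.
The three kinds of tests are then passed with probabilities $c_1\abs{B}f$,
$\E^{-(b_i+\epsilon')\ell}$, and $c_2\abs{B}$.
On passing the last test, $X_T$ is uniform on $B$ whatever the past up to $T-1$.
By \eqref{PL5.2A}, the product of the probabilities for the blocks is
$\E^{-(\beta+\epsilon')k\ell}$ for every value of $\Gamma$.
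Hence $\Prob(G)=c_1c_2\abs{B}^2\E^{-(\beta+\epsilon')k\ell}$, property (T2)
holds, and given $G$, the profile $\Gamma$ keeps its law and the path on
$[0,t_0]$ has the law $f\Prob^v$.

If $\zeta\ge t>t_0+1$, then all the $j$ blocks that end before $t$ were passed,
and $j\ell\ge t-t_0-1-\ell$ when $\ell\ge1$.
So \eqref{PL5.2A} gives $\Prob(\zeta\ge t)\le\E^{-\beta(t-t_0-1-\ell)}$, a bound
which is trivial for $t\le t_0+1$.
As $\beta\ell\le\epsilon'T$, (T1) holds for large $T$.
Finally, adding the errors over the blocks, we see that
$\mathsf d(\Lambda^T,\Gamma)\le\epsilon'+2/k+C(t_0+2)/T$ on $G$.
This gives (T3) for large $T$.
\end{proof}

We come to the main result.

\begin{theorem}\label{T5.1}
Assume that $\lambda^*<\lambda_*$.
Let $\beta\in[\lambda^*,\lambda_*]$, $Q\in\cP(\Omega)$, $\Pi\in\cP(\cY)$, and
$\alpha\in\cP(\overline D)$.
There exists $U\in\Uadm_\beta$ with $Q$-process $Q$, and such that
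\begin{equation*}
\Prob^U(\Lambda^T\in\cdot\mid\tau>T)\,\longrightarrow\,\Pi\,,\qquad
\Prob^U(X_T\in\cdot\mid\tau>T)\,\longrightarrow\,\alpha
\end{equation*}
weakly as $T\to\infty$, if and only if
\begin{equation*}
Q\in\cQ\,,\qquad\Pi(\cK_\beta)=1\,,\qquad\text{and}\qquad
\alpha=\alpha_v\ \text{ for some $v\in\Usm$ with }\lambda_v=\beta\,.
\end{equation*}
\end{theorem}

\begin{proof}
The first condition is necessary, as noted in Section~\ref{S3}, and the other
two are necessary by Theorems~\ref{T4.2} and \ref{T4.1}.
For sufficiency, we run a trial of random length and reward its success with a
period of slower exit.

\emph{Step 1: the parameters.}
Choose a sign $\iota$ and $v_1,v_2\in\Usm$ as follows.
\begin{itemize}
\item If $\beta=\lambda^*$, let $\iota=1$ and $v_1=v$, and let $v_2$ have exit
rate $\lambda_*$.
\item If $\beta>\lambda^*$, let $\iota=-1$ and $v_2=v$, and let $v_1$ have exit
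rate $\lambda^*$.
\end{itemize}
Write $\lambda_i=\lambda_{v_i}$ and $\Delta=\lambda_2-\lambda_1>0$.
An $\epsilon$-trial is also a trial for every larger $\epsilon$.
So by Lemma~\ref{L5.2}, there is a nonincreasing sequence $\epsilon_n\to0$, with
$n^{-1/2}\le\epsilon_n\le1$, such that for large $n$ there are
$\epsilon_n$-trials of all lengths at least $n/2$.
Define
\begin{gather*}
\kappa(s)\,\df\,\tfrac{\Delta}{2}\,\epsilon_{\lceil s\rceil}^{1/2}\,,\qquad
K(t)\,\df\,\int_0^t\kappa(s)\,\D s\,,\qquad
\Phi(t)\,\df\,\beta t+\iota K(t)\,,\\
L_n\,\df\,\sqrt{nK(n)}\,,\qquad T_n\,\df\,n-L_n\,.
\end{gather*}
Then $\lambda_1+\kappa\le\Phi'\le\lambda_2-\kappa$.
Since $K(n)=o(n)$, we have $L_n=o(n)$ and $K(n)=o(L_n)$.
Since $K(n)\ge n\kappa(n)$, we have $L_n\kappa(n)\ge cn\epsilon_n^{3/4}$.
Fix $n_0$ so large that for all $n\ge n_0$ we have
\begin{equation}\label{PT5.1A}
T_n\,\ge\,n/2\,,\qquad K(n)\,\le\,\tfrac\Delta2L_n\,,\qquad
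L_n\kappa(n)\,\ge\,3n\epsilon_n\,\ge\,3\sqrt n\,,
\end{equation}
and an $\epsilon_n$-trial of length $T_n$ exists.
Call it trial $n$, and let $g_n$ be its probability of success.

\emph{Step 2: the control.}
Let $p_n\df\E^{-\Phi(n)+\lambda_1L_n}/g_n$.
By (T1), for $t\le T_n$,
\begin{equation*}
p_n\,\E^{-\beta t+n\epsilon_n}\,\le\,
\exp\Bigl(-\Phi(t)-\bigl[(\beta-\lambda_1)L_n+\iota\bigl(K(n)-K(t)\bigr)\bigr]
+2n\epsilon_n\Bigr)\,.
\end{equation*}
The term in square brackets is at least $K(n)-K(T_n)$ if $\iota=1$, and at least
$\Delta L_n-K(n)$ if $\iota=-1$.
In both cases it is at least $L_n\kappa(n)$, so that by \eqref{PT5.1A},
\begin{equation}\label{PT5.1B}
p_n\,\E^{-\beta t+n\epsilon_n}\,\le\,\E^{-\Phi(t)-\sqrt n}\,,\qquad0\le t\le T_n\,.
\end{equation}
Taking $t=0$ shows that $\sum p_n<\infty$.

The control $U$ draws an integer $N\ge n_0$ with $\Prob(N=n)$ proportional to
$p_n$, and runs trial $N$.
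If the trial fails, it uses $v_2$ from time $\zeta$ on.
If the trial succeeds, it uses $v_1$ on $[T_N,N)$ and $v_2$ from time $N$ on.
Given the auxiliary random variables, this is a feedback control, so $U\in\Uadm$.

\emph{Step 3: the survival probability.}
Let $H_n$ be the event that $N=n$ and the trial succeeds, and let $H(T)$ be the
union of the $H_n$ with $T_n\le T$.
Outside $H(T)$, the trial is either still running at time $T$, or has failed at
some time $t\le T$.
We use (T1), \eqref{PT5.1B}, the bound $P^{v_2}_{T-t}1\le C\E^{-\lambda_2(T-t)}$,
and the inequality $\Phi(t)+\lambda_2(T-t)\ge\Phi(T)$.
Summing over $n$ and over the at most $n$ values of $\zeta$, we obtain
\begin{equation}\label{PT5.1C}
\Prob\bigl(H(T)^c,\,\tau>T\bigr)\,\le\,
C\E^{-\Phi(T)}\sum_n(n+1)\,\E^{-\sqrt n}\,\le\,C\E^{-\Phi(T)}\,.
\end{equation}
Next, $P^{v_1}_sP^{v_2}_t1\asymp\E^{-\lambda_1s-\lambda_2t}$ on $B$, where the
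lower bound follows from $\Psi_{v_1}\asymp\Psi_{v_2}$.
Since $\Prob(H_n)$ is proportional to $\E^{-\Phi(n)+\lambda_1L_n}$, this gives
\begin{equation}\label{PT5.1D}
\Prob(H_n,\,\tau>T)\,\asymp\,\E^{-\Phi(T)}\,q_T(n)\qquad\text{if }T_n\le T\,,
\end{equation}
where
\begin{equation*}
q_T(n)\,\df\,
\begin{cases}
\exp\bigl(-\int_T^n(\Phi'(s)-\lambda_1)\,\D s\bigr)&\text{if }n\ge T\,,\\[3pt]
\exp\bigl(-\int_n^T(\lambda_2-\Phi'(s))\,\D s\bigr)&\text{if }n\le T\,.
\end{cases}
\end{equation*}
If $\iota(n-T)\ge0$, then $q_T(n)=\E^{-\abs{K(n)-K(T)}}$.
Otherwise, $q_T(n)\le\E^{-\Delta\abs{n-T}/2}$.

Let $\Sigma_T$ be the sum of $q_T(n)$ over the $n\ge n_0$ with $T_n\le T$.
These satisfy $n\le2T$, so $\Sigma_T\le2T$.
For fixed $M$ and large $T$, all $n$ with $0\le\iota(n-T)\le M$ appear in the
sum, since $L_n\to\infty$.
Their weights tend to $1$, since $\kappa\to0$.
Hence $\Sigma_T\to\infty$.
By \eqref{PT5.1C} and \eqref{PT5.1D}, $S(T)\asymp\E^{-\Phi(T)}\Sigma_T$ for
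large $T$.
As $\Phi(T)/T\to\beta$, we have $U\in\Uadm_\beta$.

\emph{Step 4: the three limits.}
Fix $M\ge2$, and call $n$ \emph{regular} at time $T$ if
\begin{equation*}
\iota(n-T)\,\ge\,M\,,\qquad\abs{n-T}\,\le\,T/M\,,\qquad T_n\,\le\,T-M\,.
\end{equation*}
The other indices contribute a bounded amount to $\Sigma_T$ as $T\to\infty$.
Indeed, those violating the first condition contribute at most $M+C$.
Those violating the second contribute at most $2T\E^{-T\kappa(2T)/M}$, and
$\kappa(2T)\ge cT^{-1/4}$.
Those violating the third have $n-T\ge L_n-M$, so that
$q_T(n)\le\E^{\Delta M}\E^{-3\sqrt n}$ by \eqref{PT5.1A}.
In view of \eqref{PT5.1C} and \eqref{PT5.1D}, the probability given $\tau>T$
that $H_n$ occurs for some regular $n$ tends to $1$.

Fix a regular $n$, and condition on $H_n\cap\{\tau>T\}$.
On $H_n$, the control after time $T_n$ is a fixed Markov control.
So by (T2), the further conditioning on $\tau>T$ does not change the law of
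$\Gamma$ or of the path on $[0,1/\epsilon_n]$.
By (T3), these laws are within $\epsilon_n$ of $\Pi$ and $Q$, respectively.
Also,
\begin{equation*}
\mathsf d(\Lambda^T,\Gamma)\,\le\,\mathsf d(\Lambda^T,\Lambda^{T_n})+\epsilon_n
\,\le\,2\Bigl(1-\frac{T_n}T\Bigr)+\epsilon_n\,\le\,\frac2M+o(1)
\end{equation*}
as $T\to\infty$, uniformly over regular $n$.
Finally, the policy used on $[T-M,T]$ is $v$.
This is because $T_n\le T-M$ and $T<n$ if $\iota=1$, while $n\le T-M$ if
$\iota=-1$.
By \eqref{E-yag}, the conditional law of $X_T$ is within $C\E^{-cM}$ of
$\alpha_v$ in total variation.
We average over regular $n$, let $T\to\infty$, and then let $M\to\infty$.
This gives the three limits.
\end{proof}

\begin{remark}
A constant profile $\eta$ lies in $\cK_\beta$ if and only if $I(\eta)\le\beta$.
For other profiles, the direction of time matters.
Let $\lambda^*<\beta<I(\eta)<\infty$, and
$s=(\beta-\lambda^*)/(I(\eta)-\lambda^*)$.
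The profile which equals $\eta$ on $[0,s]$ and a minimizer of $I$ afterwards
lies in $\cK_\beta$, but its time reversal does not.
Thus the survivors can be made to follow any occupation measure of finite cost
for an initial fraction of the horizon.
The $Q$-process sees only a vanishing fraction, which explains why it is subject
to no bound on the cost.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{ALL} Y.~Achdou, M.~Lauri\`ere, and P.-L. Lions,
\emph{Optimal control of conditioned processes with feedback controls},
J. Math. Pures Appl. \textbf{148} (2021), 308--341.

\bibitem{AB} A.~Arapostathis and V.~S. Borkar,
\emph{A variational characterization of the optimal exit rate for controlled
diffusions}, Theory Probab. Math. Statist. \textbf{102} (2020).

\bibitem{BKKW} C.~Baier, J.~Klein, S.~Kl\"uppelholz, and S.~Wunderlich,
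\emph{Maximizing the conditional expected reward for reaching the goal},
arXiv:1701.05389.

\bibitem{BNV} H.~Berestycki, L.~Nirenberg, and S.~R.~S. Varadhan,
\emph{The principal eigenvalue and maximum principle for second-order elliptic
operators in general domains}, Comm. Pure Appl. Math. \textbf{47} (1994), 47--92.

\bibitem{BR} L.~A. Breyer and G.~O. Roberts,
\emph{A quasi-ergodic theorem for evanescent processes},
Stochastic Process. Appl. \textbf{84} (1999), 177--186.

\bibitem{BDNW} A.~Budhiraja, P.~Dupuis, P.~Nyquist, and G.-J. Wu,
\emph{Quasistationary distributions and ergodic control problems},
arXiv:2103.00280.

\bibitem{CL} R.~Carmona and D.~Lacker,
\emph{Mimicking and conditional control with hard killing}, arXiv:2409.10650.

\bibitem{CC} N.~Champagnat and J.~Claisse,
\emph{On the link between infinite horizon control and quasi-stationary
distributions}, arXiv:1607.08046.

\bibitem{CV16} N.~Champagnat and D.~Villemonais,
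\emph{Exponential convergence to quasi-stationary distribution and $Q$-process},
Probab. Theory Related Fields \textbf{164} (2016), 243--283.

\bibitem{CV18} N.~Champagnat and D.~Villemonais,
\emph{Uniform convergence of penalized time-inhomogeneous Markov processes},
arXiv:1603.07477.

\bibitem{CKP} S.~Cho, P.~Kim, and H.~Park,
\emph{Two-sided estimates on Dirichlet heat kernels for time-dependent parabolic
operators with singular drifts in $C^{1,\alpha}$-domains},
J. Differential Equations \textbf{252} (2012), 1101--1145.

\bibitem{DMV} P.~Del Moral and D.~Villemonais,
\emph{Exponential mixing properties for time inhomogeneous diffusion processes
with killing}, arXiv:1412.2627.

\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan,
\emph{On a variational formula for the principal eigenvalue for operators with
maximum principle}, Proc. Nat. Acad. Sci. U.S.A. \textbf{72} (1975), 780--783.

\bibitem{GNW} A.~Guillin, B.~Nectoux, and L.~Wu,
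\emph{Large deviations of the empirical measures of a strong-Feller Markov
process inside a subset and quasi-ergodic distribution}, arXiv:2411.17216.

\bibitem{Jettkant} P.~Jettkant,
\emph{Control of conditional processes and Fleming--Viot dynamics},
arXiv:2409.15195.

\bibitem{Khas} R.~Z. Khas'minskii,
\emph{On positive solutions of the equation $\mathfrak{A}u+Vu=0$},
Theory Probab. Appl. \textbf{4} (1959), 309--318.

\bibitem{Krylov} N.~V. Krylov,
\emph{Controlled diffusion processes}, Springer, New York, 1980.

\bibitem{Lanford} O.~E. Lanford,
\emph{Entropy and equilibrium states in classical statistical mechanics},
Lecture Notes in Physics, vol.~20, Springer, Berlin, 1973, pp.~1--113.

\bibitem{Lions} P.-L. Lions,
\emph{Bifurcation and optimal stochastic control},
Nonlinear Anal. \textbf{7} (1983), 177--207.

\bibitem{Nummelin} E.~Nummelin,
\emph{A splitting technique for Harris recurrent Markov chains},
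Z. Wahrsch. Verw. Gebiete \textbf{43} (1978), 309--318.

\bibitem{Ocafrain} W.~O\c{c}afrain,
\emph{$Q$-processes and asymptotic properties of Markov processes conditioned
not to hit moving boundaries}, arXiv:1803.06145.

\bibitem{Pinsky} R.~G. Pinsky,
\emph{On the convergence of diffusion processes conditioned to remain in a
bounded region for large time to limiting positive recurrent diffusion
processes}, Ann. Probab. \textbf{13} (1985), 363--378.

\bibitem{QS} A.~Quaas and B.~Sirakov,
\emph{Principal eigenvalues and the Dirichlet problem for fully nonlinear
elliptic operators}, Adv. Math. \textbf{218} (2008), 105--135.

\bibitem{Radner} R.~Radner,
\emph{Repeated principal-agent games with discounting},
Econometrica \textbf{53} (1985), 1173--1198.

\bibitem{Riahi} L.~Riahi,
\emph{Dirichlet Green functions for parabolic operators with singular
lower-order terms}, J. Inequal. Pure Appl. Math. \textbf{8} (2007), no.~2,
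Article 36.

\end{thebibliography}
\end{document}
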